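# The Round Complexity of Learning Stable Partitions in Repeated Hedonic Skill Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In a repeated hedonic skill game, $n$ agents form coalitions to execute unknown tasks and observe noisy utilities. We ask how many rounds are needed to find an $\varepsilon$-Nash stable partition when utilities lie in $[0,1]$, a stable partition exists, and a coordinator sees all rewards. Suppose that each task requires at most $r$ skills, for a fixed $r\ge2$, and that the numbers of tasks and skills are unrestricted. For $2^{-n}\le\varepsilon\le1/192$, we show that the answer is
$$\exp\Big(\Theta\big(\sqrt{n\log(1/\varepsilon)}\big)\Big).$$
For $2\le r\le n$ and $2^{-n}\le\varepsilon\le1/(24nr^2)$, the exponent is $\Theta(\sqrt{n(r+\log(1/\varepsilon))})$. With tasks of linear size and $\varepsilon\le1/(6n^2)$, we show that $\Omega(2^n/n^3)$ rounds are necessary even for games of polynomial size and noiseless rewards. Without communication, the Nash regret of the partitions played can be linear already for four agents.

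## Introduction

Agents with complementary abilities often have to form teams before they know what each team can achieve. Hedonic skill games (HSGs) model their incentives (Gourvès and Monaco 2025). A coalition executes every task whose skills it covers, and the holders of those skills share the value. Valizadeh and Telikani (2026) introduced a repeated version with bandit feedback. For their algorithm UCB-NE, they state a cumulative Nash regret bound of $\tilde O(n^3\sqrt T)$ in every HSG. The bound does not depend on the number of tasks, the number of skills, or the size of a task. We study how far guarantees of this kind can go.

For mixed strategies the question is degenerate. If all agents choose coalition labels uniformly at random, then all labels are equally attractive and the Nash regret is zero. Cohen (2026, Remark 1) makes this observation in a related model. We therefore measure the stability of the partitions that are actually formed.

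The two measures agree for UCB-NE after its first round, because its best-response subroutine returns pure profiles. Its stated bound thus fails in games without a stable partition, such as Example 1 below. We assume that a stable partition exists, and we obtain the following bounds on the number of rounds a coordinator needs to find an $\varepsilon$-stable one.

| Skills per task | Accuracy | Rounds |
|---|---|---|
| $1$ (known) | any | $\mathrm{poly}(n,1/\varepsilon)$ |
| at most $r$, fixed $r\ge2$ | $2^{-n}\le\varepsilon\le\frac1{192}$ | $\exp\Theta(\sqrt{n\log(1/\varepsilon)})$ |
| at most $r$, $2\le r\le n$ | $2^{-n}\le\varepsilon\le\frac1{24nr^2}$ | $\exp\Theta(\sqrt{n(r+\log(1/\varepsilon))})$ |
| at most $2n$, with $O(n^3)$ tasks | $\varepsilon\le\frac1{6n^2}$ | $\Omega(2^n/n^3)$ |

In particular, once tasks may require two skills, no algorithm guarantees cumulative regret $\mathrm{poly}(n)\,T^{1-a}$ for any fixed $a>0$.

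Both directions depend on the rule that the holders of a skill split its value equally. For the upper bound, this rule lets an agent extrapolate her utility in a large coalition from her utilities in small ones. For the lower bounds, we find collections of tasks whose payments add up to a constant. These identities let us subtract tasks although all task values are positive. We then cancel almost every trace of a hidden coalition.

## Related Work

Gourvès and Monaco (2025) study HSGs under complete information. They show that deciding whether a Nash stable partition exists is NP-complete, and that one exists if every task requires one skill or every agent holds one skill. Games with one-skill tasks are congestion games, so the coordinate ascent of Song, Mei, and Bai (2022) gives the first row of the table. Cui et al. (2022) bound Nash regret in congestion games in terms of the numbers of players and facilities. Cohen and Agmon (2025) and Cohen (2026) learn stable outcomes for additively separable preferences.

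Exponential lower bounds are known for games with arbitrary payoff tables (Hart and Mansour 2010; Babichenko 2016). For HSGs with multi-skill tasks and agents, we know of no earlier superpolynomial bound on the rounds needed to find a stable partition. We also know of no subexponential upper bound that is independent of the numbers of tasks and skills. Our four-agent example adapts a standard argument against completely uncoupled dynamics in non-generic games (see Babichenko 2012).

The exponent $\sqrt{n\log(1/\varepsilon)}$ comes from approximate inclusion–exclusion and the approximate degree of OR (Linial and Nisan 1990; Kahn, Linial, and Samorodnitsky 1996; Buhrman et al. 1999). The polynomial in Lemma 2 and the duality argument in Lemma 5 are variants of tools from that literature. Related work on coverage functions considers average error (Feldman and Kothari 2014) or exact queries (Chakrabarty and Huang 2012). The new ingredients here are Lemmas 1 and 3 and the games built from Lemma 3.

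## Preliminaries

We write $[q]=\{1,\dots,q\}$ and use $\mathbb I[\cdot]$ for indicators. Logarithms are natural unless a base is shown.

An HSG has a set $N$ of $n$ agents. Agent $i$ holds a skill set $S_i$. Task $j$ has a value $v(j)>0$ and requires a nonempty skill set $S_j$; its *size* is $|S_j|$. Let $n_s(C)$ be the number of holders of skill $s$ in coalition $C$, and let $\mathbf M(C)$ be the set of tasks whose skills $C$ covers. The utility of $i\in C$ is
$$u_i(C)=\sum_{j\in\mathbf M(C)}\ \sum_{s\in S_j\cap S_i}\frac{v(j)}{|S_j|\,n_s(C)}.\tag{1}$$
Each agent picks a label in $[q]$, where $2\le q\le n$, and agents with the same label form a coalition. We write $u_i(\mathbf x)$ for the utility of $i$ under the profile $\mathbf x\in[q]^n$.

A *table* $V$ assigns a real number $V_i(C)$ to every pair $i\in C\subseteq N$. Let $K=(A_1,\dots,A_t)$ be a list of nonempty sets of agents, with repetitions allowed. Create $t$ new skills, held by $A_1,\dots,A_t$ respectively, and a task of value $t$ that requires all of them. Its table is
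$$\langle K\rangle_i(C)=\mathbb I[C\text{ meets every }A_l]\sum_{l:\,i\in A_l}\frac1{|A_l\cap C|}.$$
Within a list, an agent $b$ stands for $\{b\}$, and $\dot R$ stands for the list of all singletons of a set $R$. The table $\mathbf 1=\sum_i\langle i\rangle$ pays everyone one unit.

Let $\mathcal H_r$ be the set of nonnegative combinations of tables $\langle K\rangle$ with $K$ of length at most $r$. Each member of $\mathcal H_r$ is the utility table of an HSG with task size at most $r$. An agent without skills can be given an unused one. We write $V\preceq_rV'$ if $V'-V\in\mathcal H_r$. This implies $V\le V'$ entrywise.

Our lower bounds perturb the following skill version of the familiar run-and-chase game.

**Example 1.** Fix a *fugitive* $\mathsf f$, a *pursuer* $\mathsf p$, and $0<\gamma\le1/12$. Let
$$U^\gamma=\tfrac13\mathbf 1+2\gamma\,\langle\mathsf f,\{\mathsf f,\mathsf p\}\rangle.$$
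If $\mathsf f$ and $\mathsf p$ are apart, the last task pays them $4\gamma$ and $0$. If they are together, it pays them $3\gamma$ and $\gamma$. In every profile, either $\mathsf p$ gains $\gamma$ by joining $\mathsf f$, or $\mathsf f$ gains $\gamma$ by leaving. All utilities lie in $[1/3,2/3]$.

## Repeated Hedonic Skill Games with Bandit Feedback

Utilities lie in $[0,1]$. In round $t$ a profile $\mathbf x^t$ is played, and each agent $i$ receives a fresh random reward in $[0,1]$ with mean $u_i(\mathbf x^t)$. Feedback is *Bernoulli* if the rewards are independent Bernoulli variables, and *exact* if they equal their means. A *coordinator* is a randomized algorithm that chooses the profiles and sees all rewards. Lower bounds for coordinators also apply to decentralized agents.

**Stability Concepts.** The *gap* of a profile is
$$\operatorname{gap}(\mathbf x)=\max_{i\in N,\ \ell\in[q]}\big(u_i(\ell,\mathbf x_{-i})-u_i(\mathbf x)\big).$$
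A profile is *$\varepsilon$-stable* if its gap is at most $\varepsilon$, and *stable* if its gap is zero.

**Definition 1.** *For given $n$ and $q$, let $\mathcal G_r$ be the class of HSGs with utilities in $[0,1]$, task size at most $r$, and a stable profile. Let $\tau_r(\varepsilon)$ be the least number of rounds of Bernoulli feedback after which some coordinator outputs an $\varepsilon$-stable profile with probability at least $2/3$ in every game of $\mathcal G_r$.*

**Regret Minimization.** The *average realized Nash regret* is
$$\mathcal R^T=\frac1T\,\mathbb E\sum_{t=1}^T\operatorname{gap}(\mathbf x^t).$$
We write $\mathcal R_r^\star(T)$ for its minimax value over coordinators and games in $\mathcal G_r$, under Bernoulli feedback.

## Learning Guarantees

We first express an agent's utility as a signed combination of indicators that a set of agents is absent.

**Lemma 1.** *Consider an HSG with utilities in $[0,1]$ and task size at most $r$. Fix $i\in C$ and put $C'=C\setminus\{i\}$. There are real numbers $c_A$ such that*
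$$u_i(D\cup\{i\})=\sum_{A\subseteq C'}c_A\,\mathbb I[A\cap D=\emptyset]\qquad\text{for all }D\subseteq C',$$
*with $c_\emptyset=u_i(C)$ and $\sum_A|c_A|/(|A|+1)^2\le2^r$.*

*Proof.* Let $A_s$ be the set of holders of $s$ in $C'$. Only tasks in $\mathbf M(C)$ can contribute. For such a task $j$ and $s\in S_j\cap S_i$, put $w=v(j)/|S_j|$. The corresponding term of $u_i(D\cup\{i\})$ is
$$\frac{w}{1+|A_s\cap D|}\prod_{s'\in S_j\setminus S_i}\big(1-\mathbb I[A_{s'}\cap D=\emptyset]\big).$$
Expanding the product gives at most $2^{r-1}$ terms of the form $\pm w\,\mathbb I[B\cap D=\emptyset]/(1+|A_s\cap D|)$.

Fix one term, and put $a=|A_s\setminus B|$ and $b=|B|$. Order $(A_s\setminus B)\cup\{i\}$ uniformly at random, and let $X$ be the set of predecessors of $i$. Then
$$\frac{\mathbb I[B\cap D=\emptyset]}{1+|A_s\cap D|}=\mathbb E_X\,\mathbb I[(B\cup X)\cap D=\emptyset].$$
The size of $B\cup X$ is uniform on $\{b,\dots,a+b\}$. Since $(k+1)^{-2}\le2/((k+1)(k+2))$, this term adds at most
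$$\frac w{a+1}\sum_{k=b}^{a+b}\frac1{(k+1)^2}\le\frac{2w}{(b+1)(a+b+2)}\le\frac{2w}{n_s(C)}$$
to the weighted sum of coefficients. By (1), the total is at most $2^ru_i(C)\le2^r$. Taking $D=C'$ gives $c_\emptyset=u_i(C)$. □

Let $\bar u_{i,C}(k)$ be the average of $u_i(D\cup\{i\})$ over all $k$-subsets $D$ of $C\setminus\{i\}$. These averages for small $k$ nearly determine $u_i(C)$.

**Lemma 2.** *For integers $\nu\ge0$ and $J\ge1$, there are an integer $d\le\min\{\nu,16\sqrt{\nu J}\}$ and numbers $\alpha_{\nu,0},\dots,\alpha_{\nu,d}$ of absolute value at most $\exp(O(\sqrt{\nu J}))$ with the following property. In the setting of Lemma 1, if $|C|=\nu+1$, then*
$$\Big|u_i(C)-\sum_{k=0}^d\alpha_{\nu,k}\,\bar u_{i,C}(k)\Big|\le2^{r-J}.$$

*Proof.* If $\nu<256J$, take $d=\nu$ and $\alpha_{\nu,k}=\mathbb I[k=\nu]$. Otherwise put $m=\lceil5\sqrt{\nu/J}\rceil$, let $\mathrm{Ch}_m$ be the Chebyshev polynomial of degree $m$, and define
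$$Q(x)=\frac{1-\mathrm{Ch}_m(1-2x/\nu)}{2m^2x/\nu},\qquad P(x)=Q(x)^{J+2}\prod_{l=1}^J\Big(1-\frac xl\Big).$$
Then $Q$ is a polynomial of degree $m-1$ with $Q(0)=1$, and $0\le Q(x)\le J/(25x)$ on $(0,\nu]$. So $P(0)=1$, and $P$ has degree $d\le16\sqrt{\nu J}\le\nu$. It vanishes on $[J]$. For integers $J<x\le\nu$,
$$|P(x)|\le\Big(\frac{ex}J\Big)^J\Big(\frac J{25x}\Big)^{J+2}\le\frac{2^{-J}}{(x+1)^2}.\tag{2}$$

Newton's formula for $y\mapsto P(\nu-y)$ gives
$$P(x)=\sum_{k=0}^d\alpha_{\nu,k}\binom{\nu-x}k\Big/\binom\nu k,$$
where $|\alpha_{\nu,k}|=\binom\nu k|P^{(k)}(\xi_k)|$ for some $\xi_k\in[0,\nu]$. Apply Cauchy's estimate on a circle of radius $\nu$ around $\xi_k$. Since $|\mathrm{Ch}_m|\le11^m$ on the complex disc of radius $5$,
$$|\alpha_{\nu,k}|\le\max_{|\zeta|=2\nu}|P(\zeta)|\le11^{m(J+2)}\binom{2\nu+J}J=\exp(O(\sqrt{\nu J})).$$

A random $k$-subset of $C'$ misses $A$ with probability $\binom{\nu-|A|}k/\binom\nu k$. Hence $\sum_k\alpha_{\nu,k}\bar u_{i,C}(k)=\sum_Ac_AP(|A|)$. The term $A=\emptyset$ equals $u_i(C)$. By (2) and Lemma 1, the other terms total at most $2^{r-J}$ in absolute value. □

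Algorithm 1 estimates the averages for all coalitions from one pool of samples.

> **Algorithm 1: Extrapolation for HSGs**
>
> **Input:** $r$, $\varepsilon$, and a sample size $L$. Put $J=r+\lceil\log_2(8/\varepsilon)\rceil$.
>
> 1. For every agent $i$ and every $0\le k<n$, repeat the following $L$ times. Draw a uniform $k$-subset $D$ of $N\setminus\{i\}$. Give label 1 to $D\cup\{i\}$ and label 2 to everyone else. Record the reward $y$ of $i$.
> 2. For every $C\ni i$, let $Y_{i,C,k}$ be the average of $y\,\mathbb I[D\subseteq C]$ over these $L$ rounds. With $\nu=|C|-1$ and the coefficients of Lemma 2, set
> $$\hat u_i(C)=\sum_{k=0}^d\alpha_{\nu,k}\binom{n-1}k\binom\nu k^{-1}Y_{i,C,k}.$$
> 3. Return a profile of minimum gap under $\hat u$.

**Theorem 1.** *Let $\varepsilon,\delta\in(0,1/2]$. For a suitable $L$, Algorithm 1 uses at most*
$$\varepsilon^{-2}\log(2/\delta)\,\exp\Big(O\big(\sqrt{n(r+\log(1/\varepsilon))}\big)\Big)$$
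*rounds. In every HSG with utilities in $[0,1]$ and task size at most $r$, its output has gap at most $\min_{\mathbf x}\operatorname{gap}(\mathbf x)+\varepsilon$ with probability at least $1-\delta$.*

*Proof.* We have $\mathbb E Y_{i,C,k}=\bar u_{i,C}(k)\binom\nu k/\binom{n-1}k$. By Lemma 2, each estimate has bias at most $\varepsilon/8$. For $1\le k\le d$,
$$\binom{n-1}k\Big/\binom\nu k\le(en/\nu)^{16\sqrt{\nu J}}\le e^{32\sqrt{nJ}},$$
because $\sqrt x\log(e/x)\le2$ on $(0,1]$. So the coefficients in each estimate have absolute sum at most some $\Lambda=\exp(O(\sqrt{nJ}))$.

There are at most $n^22^n$ averages $Y_{i,C,k}$. Take $L=O(\Lambda^2\varepsilon^{-2}(n+\log(2/\delta)))$. By Hoeffding's inequality and a union bound, all of them are within $\varepsilon/(8\Lambda)$ of their means with probability at least $1-\delta$. Then every utility is estimated within $\varepsilon/4$ and every gap within $\varepsilon/2$, which gives the guarantee. The number of rounds is $n^2L$. □

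The theorem counts rounds only. Steps 2 and 3 use exponential computation.

## Lower Bounds

### Subtracting Tasks

Adding a multiple of $\mathbf 1$ changes no incentives. An inequality $V\preceq_r a\mathbf 1$ therefore lets us use $-V$ as part of a game.

**Lemma 3.** *Let $R,B\subseteq N$ be disjoint, with $B\neq\emptyset$ and $w=|R|$.*

*(a) We have $\langle\dot R,B\rangle\preceq_{2w+2}\sum_{b\in B}\langle\dot R,b\rangle$. In particular, $\pm\langle B\rangle\preceq_2\mathbf 1$.*

*(b) If $w\ge1$, then $\langle\dot R\rangle\preceq_ww\mathbf 1$. The difference uses at most $2w^2$ tasks besides those of the form $\langle i\rangle$. This part also holds for $R=N$.*

*(c) Let $\mathsf f\in R$. Let $V$ pay $\mathsf f$ the amount $\mathbb I[R\subseteq C,\ B\cap C=\emptyset]$ and pay everyone else zero. Then $\pm V\preceq_{2w+2}2n(w+1)(w+2)\mathbf 1$.*

*Proof.* (a) Let $b_1,b_2,\dots$ be a uniformly random ordering of $B$. We claim that
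$$\langle\dot R,B\rangle+\frac12\,\mathbb E\sum_{l\ge2}\big\langle\dot R,\dot R,b_l,\{b_1,\dots,b_{l-1}\}\big\rangle=\sum_{b\in B}\langle\dot R,b\rangle.$$
Both sides vanish unless $R\subseteq C$ and $k=|B\cap C|\ge1$. In that case exactly $k-1$ tasks in the sum over $l$ are executed. After halving, each pays one unit to every member of $R$ and one unit in total to $B\cap C$. By symmetry, each member of $B\cap C$ receives $(k-1)/k$ in expectation. So both sides pay $k$ to each member of $R$ and $1$ to each member of $B\cap C$. The special case is $R=\emptyset$.

(b) The case $w=1$ is clear. Otherwise identify $R$ with $\mathbb Z_w$. Choose a center $y\in R$, a direction $\sigma=\pm1$, and $g\in[w-1]$. Let the list $K_{y,\sigma,g}$ contain $\{y,y+\sigma l\}$ once for each $1\le l<g$, and $\{y,y+\sigma g\}$ exactly $w-g+1$ times. Its length is $w$. We compute the total payment of these tasks to an agent $i\in R\cap C$.

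Tasks with center $y\in C$ are always executed. Among them, the pair $\{y,y+l\}$ occurs $2(w-l)$ times in direction $+1$ and $2l$ times in direction $-1$, so $2w$ times in all. Now fix $i'\in R\setminus\{i\}$. If $i'\notin C$, the pair $\{i,i'\}$ pays $i$ the amount $2w$ from center $i$. If $i'\in C$, it pays her $w$ from each of the two centers. So centers in $C$ pay her $2w(w-1)$ in total.

A task with center $y\notin C$ is executed exactly when $y+\sigma,\dots,y+\sigma g\in C$. Suppose that $R\not\subseteq C$ and that $i$ has position $l$ in a maximal arc of $R\cap C$ of length $a$. The absent center before the arc, facing it, pays her $(w-l+1)+(a-l)$. The absent center after the arc, facing it, pays the same expression with $a+1-l$ in place of $l$. These amounts sum to $2w$, and no other task with an absent center pays her. Therefore
$$\langle\dot R\rangle+\frac1{2w}\sum_{y,\sigma,g}\langle K_{y,\sigma,g}\rangle=w\sum_{i\in R}\langle i\rangle.$$

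(c) Write $\preceq$ for $\preceq_{2w+2}$. Let $K$ be either $\dot R$ or $(\dot R,B)$, and let $t\le w+1$ be its length. By (a) and (b), $\langle K\rangle\preceq n(w+1)\mathbf 1$. Summing over the entries $A$ of $K$ gives $\sum_A\langle K,A\rangle=(t+1)\langle K\rangle$. Since $\{\mathsf f\}$ is an entry,
$$\pm\big(\langle K,\mathsf f\rangle-\langle K\rangle\big)\preceq(t+1)\langle K\rangle\preceq n(w+1)(w+2)\mathbf 1.$$
The table $\langle K,\mathsf f\rangle-\langle K\rangle$ pays $\mathsf f$ one unit when $K$ is executed, and pays nothing else. The difference of these tables for the two choices of $K$ is $V$. □

### Hiding a Coalition

Call a table $\Delta$ *$r$-admissible* if $\frac13\mathbf 1+\Delta\in\mathcal H_r$ and all entries of $\Delta$ lie in $[-\frac13,\frac13]$. This holds whenever $\pm\Delta\preceq_r\frac13\mathbf 1$. For $r\ge2$, the table $U^\gamma+\Delta$ is then an HSG with utilities in $[0,1]$ and task size at most $r$.

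**Lemma 4.** *Let $\Delta$ be a random admissible table with $\mathbb E|\Delta_i(C)|\le\eta$ for every fixed pair $i\in C$. After $T$ rounds of Bernoulli feedback in $U^\gamma+\Delta$, any coordinator outputs a $(\gamma/2)$-stable profile with probability at most*
$$nT\eta+4\eta/\gamma.$$
*If $\Pr[\Delta_i(C)\ne0]\le\eta$ for every such pair, the bound holds for both Bernoulli and exact feedback.*

*Proof.* Run the coordinator on $U^\gamma$ and on $U^\gamma+\Delta$ with the same internal randomness. Generate Bernoulli rewards in both runs by comparing the means with the same uniform variables. The first run is independent of $\Delta$. Each of its $nT$ rewards would change under $\Delta$ with probability at most $\eta$. So the runs diverge with probability at most $nT\eta$.

By Example 1, the output of the first run has a deviation that gains $\gamma$ in $U^\gamma$. This gain involves two entries of the table. It falls to $\gamma/2$ or less only if the two entries of $\Delta$ have absolute sum at least $\gamma/2$. By Markov's inequality, this has probability at most $4\eta/\gamma$. The same argument applies to exact feedback under the stronger hypothesis. □

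Put $W=N\setminus\{\mathsf f,\mathsf p\}$ and $z=\lfloor|W|/2\rfloor$. Let $Z$ be a uniformly random $z$-subset of $W$, and put $B=W\setminus Z$. We need a function that is large at $Z$, rarely nonzero at any fixed coalition, and built from few absolute units of simple indicators.

**Lemma 5.** *Let $1\le\rho\le z/2$ be an integer and put $d=\lfloor\sqrt{z\rho}/10\rfloor$. There is a function $h$ on $\{0,\dots,z\}$ that vanishes on $\{0,\dots,d\}$ and satisfies*
$$\Big|h(a)-\binom a\rho\Big/\binom z\rho\Big|\le8^{-\rho}.\tag{3}$$
*Moreover, $H(C)=\mathbb I[C\cap B=\emptyset]\,h(|C\cap Z|)$ has the following properties.*

*(i) It is a linear combination, with coefficients of absolute sum at most $2$, of functions $\mathbb I[R\subseteq C,\ (A\cup B)\cap C=\emptyset]$, where $R,A\subseteq Z$ are disjoint and $|R|\le\rho$.*

*(ii) For every fixed $C$, we have $\Pr_Z[H(C)\neq0]\le2^{-d}$.*

*Proof.* V. Markov's inequality (see Borwein and Erdélyi 1995) implies that every real polynomial $P$ of degree at most $d$ satisfies
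$$|P^{(\rho)}(1)|\le\frac{(2d^2)^\rho}{1\cdot3\cdots(2\rho-1)}\max_{[0,1]}|P|.$$
The denominator is at least $(\rho/e)^\rho$, and $\rho!\binom z\rho\ge(z/2)^\rho$. On these polynomials, the functional $P\mapsto P^{(\rho)}(1)/(\rho!\binom z\rho)$ therefore has norm at most $(4ed^2/(z\rho))^\rho\le8^{-\rho}$. By the Hahn–Banach and Riesz theorems, it is integration against a signed measure $\lambda$ on $[0,1]$ of total variation at most $8^{-\rho}$. Define
$$h(a)=\binom a\rho\Big/\binom z\rho-\int x^a\,d\lambda(x).$$
Then (3) holds, and taking $P(x)=x^a$ shows that $h(a)=0$ for $a\le d$.

Let $a=|C\cap Z|$. The first term of $h(a)$ is the probability that a uniform $\rho$-subset $R$ of $Z$ lies in $C$. Also, $x^a$ is the probability that $C$ misses a set $A$ containing each member of $Z$ independently with probability $1-x$. This gives (i).

Finally, $H(C)\ne0$ requires $C\cap W\subseteq Z$ and $|C\cap W|>d$. This gives (ii). □

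### Tasks with Two Skills

The equal split of a one-skill task is the Shapley value (Shapley 1953) of a disjunction. With Lemma 3(a), two-skill tasks can therefore implement the Shapley value of any set function, up to scaling and an additive constant.

**Theorem 2.** *There is an absolute constant $c>0$ such that, for all sufficiently large $n$, all $2\le q\le n$, and $2^{-n}\le\varepsilon\le1/192$,*
$$\tau_2(\varepsilon)\ge\exp\big(c\sqrt{n\log(1/\varepsilon)}\big).$$

*Proof.* Set
$$\rho=\min\Big\{\Big\lfloor\frac z2\Big\rfloor,\Big\lfloor\log_4\frac1{48\varepsilon}\Big\rfloor\Big\},\qquad\kappa=\frac{2^{-\rho}}{12},\qquad\gamma=\frac\kappa{2\rho+2}.$$
Then $\rho\ge1$, $\rho=\Omega(\log(1/\varepsilon))$, and $\gamma/2\ge4^{-\rho}/48\ge\varepsilon$. Take $H$ from Lemma 5 and put $\Phi(C)=\mathbb I[\mathsf f\in C]H(C)$. Define
$$\phi_i(C)=\mathbb E\big[\Phi(D\cup\{i\})-\Phi(D)\big],$$
where $D$ is the set of predecessors of $i$ in a uniformly random ordering of $C$. Our game is $U^\gamma+\kappa\phi$.

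*The table $\kappa\phi$ is $2$-admissible.* In Lemma 5(i), expand $\mathbb I[R\cup\{\mathsf f\}\subseteq C]$ by inclusion–exclusion. This gives
$$\Phi(C)=\sum_{A\neq\emptyset}c_A\,\mathbb I[A\cap C=\emptyset],\qquad\sum_A|c_A|\le2^{\rho+2}.$$
Agent $i$ changes the indicator for $A$ exactly when she comes first in $A\cap C$. Thus $\phi=-\sum_Ac_A\langle A\rangle$. Lemma 3(a) now gives $\pm\kappa\phi\preceq_2\frac13\mathbf 1$.

*The partition into $C^\star=Z\cup\{\mathsf f,\mathsf p\}$ and $B$ is stable.* The table $\phi$ vanishes on coalitions that omit $\mathsf f$ or miss $Z$. Below we apply (3), reading $\binom a\rho/\binom z\rho$ as the probability that a random $\rho$-subset $R$ of $Z$ lies among $a$ given agents.

- We have $\phi_{\mathsf p}=0$ everywhere, so $\mathsf p$ loses by leaving.
- The fugitive comes last in $R\cup\{\mathsf f\}$ with probability $1/(\rho+1)$. Hence $1/(2\rho+2)\le\phi_{\mathsf f}(C^\star)\le5/8$. By leaving, she gains $\gamma$ in $U^\gamma$ and loses $\kappa\phi_{\mathsf f}(C^\star)\ge\gamma$.
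- The values $\phi_i(C^\star)$ sum to $h(z)\ge7/8$. By symmetry, each member of $Z$ has $\phi_i(C^\star)>0$. Leaving would make this zero.
- If $b\in B$ joins $C^\star$, her marginal contribution is $-\Phi(D)$. She comes last in $R\cup\{\mathsf f,b\}$ with probability $1/(\rho+2)$. So $\phi_b(C^\star\cup\{b\})\le8^{-\rho}-1/(\rho+2)<0$. Moving to an empty label gains her nothing.

*A stable partition is hard to find.* We have $|\Phi|\le2$. Lemma 5(ii) gives $\mathbb E_Z|\kappa\phi_i(C)|\le4\kappa2^{-d}$. By Lemma 4, the success probability after $T$ rounds is at most $(nT+32\rho+32)2^{-d}$. Success with probability $2/3$ therefore requires $T\ge2^d/(2n)$ for large $n$. Since $d=\Omega(\sqrt{n\log(1/\varepsilon)})$, the theorem follows. □

### Larger Tasks

With larger tasks, we can pay the hidden bonus to the fugitive alone. This avoids the factor $2^{-\rho}$ in the accuracy and removes the need for noise.

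**Theorem 3.** *There is an absolute constant $c>0$ such that, for all sufficiently large $n$, all $2\le q\le n$, $6\le r\le n$, and $\varepsilon\le1/(24nr^2)$, we have $\tau_r(\varepsilon)\ge\exp(c\sqrt{nr})$. The bound also holds with exact feedback.*

*Proof.* Apply Lemma 5 with $\rho=\min\{\lfloor z/2\rfloor,\lfloor r/2\rfloor-2\}$, so that $d=\Omega(\sqrt{nr})$. Let $V$ pay $H(C)$ to $\mathsf f$ and zero to everyone else. Apply Lemma 3(c) to each term of Lemma 5(i), with the sets $R\cup\{\mathsf f\}$ and $A\cup B$. Here $2w+2\le r$ and $(w+1)(w+2)\le r^2/2$, so $\pm V\preceq_r2nr^2\mathbf 1$.

Put $\gamma=1/(12nr^2)$ and $\Delta=2\gamma V$. Then $\Delta$ is $r$-admissible. In the partition $\{Z\cup\{\mathsf f,\mathsf p\},B\}$, the fugitive's bonus is $2\gamma h(z)\ge\gamma$, and any move makes it zero. The pursuer loses by moving, and all other agents have constant utility. So this partition is stable. Lemma 4 with $\eta=2^{-d}$ gives $T\ge2^d/(2n)$ for large $n$. □

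The games in Theorems 2 and 3 may have exponentially many tasks. If tasks can have linear size, polynomially many suffice.

**Theorem 4.** *Let $n$ be sufficiently large, $2\le q\le n$, and $\varepsilon\le1/(6n^2)$. Consider the games in $\mathcal G_{2n}$ with $O(n^3)$ tasks and $O(n^4)$ skills. Finding an $\varepsilon$-stable profile in these games with probability $2/3$ takes $\Omega(2^n/n^3)$ rounds, with Bernoulli or exact feedback.*

*Proof.* Put $R=Z\cup\{\mathsf f,\mathsf p\}$ and
$$\Pi=\sum_{b\in B}\Big(\langle\dot R,b\rangle-\tfrac12\big\langle\dot R,\dot R,b,B\setminus\{b\}\big\rangle\Big).$$
Suppose that $R\subseteq C$ and $k=|B\cap C|\ge2$. The positive and negative parts each pay $k$ to every member of $R$ and $1$ to every member of $B\cap C$, so they cancel. For $k=1$, only the positive part is executed. Hence, for every $i\in C$,
$$\Pi_i(C)=\mathbb I[R\subseteq C,\ |B\cap C|=1].$$
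By Lemma 3(b), the table $n^2\mathbf 1-\Pi$ lies in $\mathcal H_{2n}$ and uses $O(n^3)$ tasks. So $\Delta=-\gamma\Pi$ is admissible for $\gamma=1/(3n^2)$.

Fix $b\in B$, and split the agents into $Z\cup\{\mathsf f,b\}$ and its complement. Nobody incurs the penalty $\Delta$ in this partition. The only deviation that gains in $U^\gamma$ is for $\mathsf p$ to join $\mathsf f$, and the penalty cancels that gain. So the partition is stable.

For fixed $C$, the table $\Pi$ is nonzero only if $|C\cap W|=z+1$ and $Z\subseteq C$. This has probability at most $\eta=(z+1)/\binom{n-2}z=O(n^22^{-n})$. Lemma 4 completes the proof. □

## Regret Bounds

The upper and lower bounds match up to a constant factor in the exponent.

**Theorem 5.** *Let $n$ be sufficiently large and $2\le q\le n$.*

*(a) For fixed $r\ge2$ and $2^{-n}\le\varepsilon\le1/192$, we have $\log\tau_r(\varepsilon)=\Theta(\sqrt{n\log(1/\varepsilon)})$.*

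*(b) For $2\le r\le n$ and $2^{-n}\le\varepsilon\le1/(24nr^2)$, we have $\log\tau_r(\varepsilon)=\Theta(\sqrt{n(r+\log(1/\varepsilon))})$, with absolute constants.*

*(c) For fixed $r\ge2$, there are constants $c_1,c_2,c_3>0$ such that, for $1\le T\le2^{c_3n}$,*
$$c_1e^{-c_2(\log T)^2/n}\le\mathcal R_r^\star(T)\le c_2e^{-c_1(\log T)^2/n}.$$

*Proof.* Parts (a) and (b) follow from Theorems 1–3 and $\mathcal G_2\subseteq\mathcal G_r$. The factor $\varepsilon^{-2}$ is absorbed because $\log(1/\varepsilon)\le n$. For $r\le5$, Theorem 2 alone gives the lower bound in (b).

For the lower bound in (c), take $c$ from Theorem 2 and put $\varepsilon=\frac1{192}e^{-(\log T)^2/(c^2n)}$. If $c_3$ is small, then $\varepsilon\ge2^{-n}$, so $\tau_r(\varepsilon)>T$. Suppose that some coordinator guaranteed regret at most $\varepsilon/3$. By Markov's inequality, the profile of a uniformly random round would be $\varepsilon$-stable with probability at least $2/3$, a contradiction.

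For the upper bound, put $\varepsilon=\delta=e^{-c_1(\log T)^2/n}$. The claim is trivial if $\varepsilon>1/2$. Otherwise Algorithm 1 uses $T^{O(\sqrt{c_1})}\le\sqrt T$ rounds when $c_1$ is small. Playing its output afterwards gives regret at most $T^{-1/2}+2\varepsilon\le3\varepsilon$. □

By (c), the minimax average regret stays above a positive constant for all $T\le e^{\sqrt n}$. This excludes every cumulative bound $\mathrm{poly}(n)\,T^{1-a}$ with fixed $a>0$.

Our upper bounds use a coordinator, and some exchange of information is necessary. Call an algorithm *completely uncoupled* if each agent acts only on her own skills, her own past labels and rewards, and private or shared randomness.

**Proposition 1.** *For $n=4$ and $2\le q\le4$, there are two games in $\mathcal G_2$ with the following property. For every completely uncoupled algorithm and every $T$, one of them has $\mathcal R^T\ge1/72$. This holds with Bernoulli or exact feedback.*

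*Proof.* Let $N=\{\mathsf f,\mathsf p,a,b\}$. For $y\in\{a,b\}$, let $E_y$ pay $\mathsf f$ one unit when she is with $y$, and pay nothing else. Evaluating both sides with $\mathsf f$ and $y$ together and apart gives
$$E_y=\langle y,\{\mathsf f,y\}\rangle+\tfrac12\langle\mathsf f,y\rangle-2\langle y\rangle,$$
$$-E_y=\langle\mathsf f,\{\mathsf f,y\}\rangle+\langle\{\mathsf f,y\}\rangle-3\langle\mathsf f\rangle-\langle y\rangle.$$
So $\pm E_y\preceq_23\cdot\mathbf 1$. With $\gamma=1/18$, take the games
$$U^\gamma+\tfrac\gamma2(E_a+E_b)\qquad\text{and}\qquad U^\gamma+\gamma(E_a-E_b).$$
Both perturbations are $2$-admissible. The grand coalition is stable in the first game, and $\{\{\mathsf f,\mathsf p,a\},\{b\}\}$ is stable in the second. Add unused skills so that each agent has the same skill set in both games.

If $a$ and $b$ are apart, the gap in the first game is at least $\gamma/2$. If they are together, the gap in the second is $\gamma$. Their utilities are always $1/3$, so the joint law of their labels is the same in both games. The two regrets therefore sum to at least $\gamma/2=1/36$. □

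## Conclusion and Future Work

For every fixed task size $r\ge2$ and small constant $\varepsilon$, a coordinator needs $\exp(\Theta(\sqrt n))$ noisy rounds in the worst case to find an $\varepsilon$-stable partition when a stable one exists. Guarantees that ignore the numbers of tasks and skills can therefore beat enumeration, but they cannot be polynomial.

Three questions remain open. First, Theorem 3 needs inverse-polynomial accuracy, so the dependence on growing $r$ at constant $\varepsilon$ is undetermined. Second, we do not know whether polynomially many rounds suffice when there are polynomially many tasks of bounded size. Third, Theorem 2 uses noise, and two-skill tasks may be easier under exact feedback.
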